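\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{df}{Definition}
\newtheorem{tw}[df]{Theorem}
\newtheorem{lem}[df]{Lemma}
\newtheorem{sps}[df]{Observation}
\newtheorem{zal}[df]{Assumption}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Al}{\mathcal{A}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Encoding on constrained lattices with logarithmic windows\\
under exponential decay of conditional dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We turn statistical algorithms for constrained lattices into fixed-rate codes which work for every message and whose encoder and decoder are both local. Consider a finite-range model on $\Z^m$ which is simple in Duda's sense. Assume that, for some measure of maximal entropy, a certain conditional mutual information between blocks decays exponentially in their side. Then one can get within $\eps$ bits/node of the capacity with windows of radius $O(\log(1/\eps))$, where constructions with separating strips need radius of order $1/\eps$. The assumption holds for the Hard Square model and for some models with several phases. For simple models with strong spatial mixing, radius $O(\log n)$ suffices to fill a cube of side $n$ while losing only $1+o(1)$ bits in total. For Hard Square both radii are optimal up to a constant factor, and the codes on squares run in polynomial time.
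\end{abstract}

\section{Introduction}

Write $0$ or $1$ in every node of $\Z^2$ so that no two neighbors both carry $1$. This is the Hard Square model (HS), and its capacity is $H\approx0.58789$ bits/node. An easy way to store data in it is to cut the plane into squares of side $r$, separated by lines of zeros, and to use each square on its own. The rate is then fixed, a fragment of the message can be read or rewritten locally, and a damaged node spoils only one square. The lines of zeros, however, cost about $1/r$ bits/node.

Duda \cite{duda} avoids such lines. He shows that a large class of models, called \emph{simple}, has a positive capacity, and he approaches it with \emph{statistical algorithms}. The nodes are valuated in turn, with probabilities depending on nearby earlier nodes, and the choices are driven by an asymmetric numeral system (ANS). His main claim is that this gets arbitrarily close to the capacity if the influence of a distant boundary vanishes, which is his assumption $(*)$. His computations for HS suggest that the loss falls exponentially with the size of the neighborhood. But a single ANS state travels through the whole lattice. The rate is thus achieved only on average, and one damaged node can destroy everything decoded after it.

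The aim of this paper is to have both advantages at once. We consider simple models with translation-invariant constraints of finite range, and prove the following.
\begin{itemize}
\item If some measure of maximal entropy has exponentially short memory (Assumption \ref{D}), there are fixed-rate codes losing $\eps$ bits/node whose encoder and decoder have radius $O(\log(1/\eps))$. Assumption $(*)$ is not needed.
\item Under strong spatial mixing (Assumption \ref{S}), radius $O(\log n)$ is enough to lose only $1+o(1)$ bits on a whole cube of side $n$. All valuations of the cube can also be compressed, just as locally, with $1+o(1)$ bits of redundancy.
\item HS satisfies both assumptions, and its codes cannot have a smaller order of radius. Assumption $(*)$ alone is too weak for a logarithmic radius.
\end{itemize}

\textbf{Earlier work.} In one dimension, sliding block decoders come from the state splitting of Adler, Coppersmith and Hassner \cite{ach}. Local representations with very small redundancy are known for strings \cite{pat,dpt} and for walks on graphs \cite{vwy}. In higher dimensions, the fixed-rate constructions with bounded windows that we know to approach the capacity use merging strips or gluing regions, and pay for their area. See Tal, Etzion and Roth \cite{ter}, and in symbolic dynamics \cite{des,bps}. Bit stuffing \cite{tr} has variable rate, like Duda's method.

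Exponentially fast convergence is known for approximations of the \emph{number} $H$, by Pavlov \cite{pav}, Gamarnik and Katz \cite{gk}, and Marcus and Pavlov \cite{mp}. Spinka \cite{spi} generates strongly mixing fields from independent symbols with exponential tails for the radius, but the input is not recovered from the output. Meyerovitch and Spinka \cite{ms} make the excess input entropy arbitrarily small, with no bound on the radius. We know of no earlier fixed-rate code for HS whose loss is exponentially small in the radius of its encoder and decoder.\\

The \textbf{second section} contains the definitions and the statements.

In the \textbf{third section} the single ANS state is replaced by one integer in every block. A coding step changes only a few neighboring integers, so a bounded number of parallel rounds valuates the whole lattice.

In the \textbf{fourth section} we arrange that these steps succeed for every message, although the assumption concerns only averages. We also give an example in which $(*)$ fails.

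The \textbf{fifth section} treats finite cubes, and the \textbf{sixth section} gives the lower bounds.

\section{Local codes for general models}

\subsection{Basic definitions}

We mostly follow the notation of \cite{duda}. Distances are in the maximum norm, $\lg=\log_2$, $[M]=\{0,\dots,M-1\}$, and $\Ent$ is Shannon entropy in nats. Constants $c,C>0$, and those hidden in $O(\cdot)$, depend only on the model and may change from line to line.

\begin{df}
A \emph{model} on $\Z^m$ is a finite alphabet $\Al$ with a translation-invariant set of forbidden patterns (\emph{constraints}) of diameter at most $L$. The set $V(A)$ of \emph{valuations} of $A\subset\Z^m$ consists of the maps $A\to\Al$ containing no forbidden pattern. For finite $A$ let $N(A)=\#V(A)$, let $N(A,u)$ count the valuations extending a pattern $u$, and put
$$p^{A,u}_w=N(A,u\cup w)/N(A,u).$$
The \emph{capacity} is $H=\lim_n n^{-m}\lg N([n]^m)$. We write $h=H\ln2$.
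\end{df}

Let $A^0=A$, and obtain $A^{i+1}$ from $A^i$ by adding all nodes which share a constraint with a node of $A^i$. The \emph{boundary} of a set consists of its nodes which share a constraint with a node outside it. A model is \emph{simple} if $\#V(\Z^m)>1$ and there are $n_1>n_0\ge0$ with the following property. For every connected $A$, any valuation of $A^{n_0}$ and any valuation of the boundary of $A^{n_1}$ extend together to a valuation of $A^{n_1}$. For instance, HS is simple because $0$ occurs in no constraint. Assumption $(*)$ says that, for every finite pattern $w$, the oscillation of $p^{A,v}_w$ over the boundary valuations $v$ tends to $0$ as $A$ grows to $\Z^m$.

Simplicity will be used only through the next observation, which is essentially in \cite{duda}.

\begin{sps}\label{flex}
For a simple model there is $k$ such that the following holds. If $B\subset A$ is a box with sides at least $P$, then every $z\in V(A)$ agrees outside $B$ with at least $1/\sigma_P$ elements of $V(A)$, where
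$$\sigma_P:=2^{-\lfloor P/k\rfloor^m}.$$
\end{sps}
\begin{proof}
Let $\{0\}^{n_1}$ fit in a cube of side $k$. The set $\{0\}^{n_0}$ has at least two valuations. So $z$ can be changed inside any translate of $\{0\}^{n_1}$ in $B$ without changing it on the boundary of this translate. Disjoint translates can be changed independently.
\end{proof}

\begin{df}
A \emph{code of radius $r$} on $A$ consists of integers $M_x\ge1$ $(x\in A)$ and maps
$$\mathrm{Enc}:\prod_{x\in A}[M_x]\to V(A),\qquad \mathrm{Dec}:\Al^A\to\prod_{x\in A}[M_x]$$
with $\mathrm{Dec}\circ\mathrm{Enc}=\mathrm{id}$. In both maps, the output at $x$ depends only on the input within distance $r$ of $x$.

The code is \emph{binary} if all $M_x$ are powers of two. On a finite set it \emph{stores} $\sum_x\lg M_x$ bits. On $\Z^m$ we require the code to be periodic, and its \emph{rate} is the average of $\lg M_x$.
\end{df}

The part of the message lying within distance $r$ of a node is determined by $(4r+1)^m$ nodes. So in a binary code every node depends on $O(r^m)$ bits, and damage to one node spoils $O(r^m)$ bits.

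\subsection{Assumptions and results}

In place of Duda's optimal description we use any \emph{measure of maximal entropy} $\mu$, that is, a translation-invariant measure on $V(\Z^m)$ with entropy $h$ per node. Such a measure always exists. By the Lanford--Ruelle theorem (see \cite{bs}) it satisfies what \cite{duda} calls the local optimality condition:
\begin{quote}
(LOC) Given the values outside a finite set, all fillings of this set which violate no constraint are equally probable.
\end{quote}

Divide $\Z^m$ into \emph{blocks} $B_j=Pj+[P]^m$, $j\in\Z^m$. The distance between blocks is the distance between their indices, and blocks at distance $1$ are \emph{adjacent}. The \emph{color} of $j$ is $j\bmod2\in\{0,1\}^m$, so adjacent blocks have different colors. Fix an order of the colors. The set $\pa(j)$ of \emph{parents} of $j$ consists of the adjacent blocks of smaller color.

Let $Z$ have law $\mu$ and let $Z_j$ be its pattern on $B_j$. Put
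$$\Delta(P)=\sum_{j\in\{0,1\}^m}\Ent(Z_j\mid Z_{\pa(j)})-(2P)^mh.$$
Order all blocks by color, and lexicographically within a color. Let $Z_{<j}$ be the patterns on the blocks preceding $j$. The chain rule for entropy of $\Z^m$-actions (Pinsker's formula \cite{con}) says that $(2P)^mh=\sum_{j\in\{0,1\}^m}\Ent(Z_j\mid Z_{<j})$. Hence
\begin{equation}\label{cmi}
\Delta(P)=\sum_{j\in\{0,1\}^m}\big(\Ent(Z_j\mid Z_{\pa(j)})-\Ent(Z_j\mid Z_{<j})\big).
\end{equation}
Each term is nonnegative. It is the information about a block which is missed by an algorithm remembering only the parents.

\begin{zal}[short memory]\label{D}
For some measure of maximal entropy and some $c>0$, we have $\Delta(P)\le e^{-cP}$ for all large $P$.
\end{zal}

\begin{zal}[strong spatial mixing]\label{S}
There are $c,r_0>0$ with the following property. Let $A$ be a box, $x\in A$, $a\in\Al$ and $r\ge r_0$. Let $u,u'$ be patterns on subsets of $A\setminus\{x\}$, with $N(A,u),N(A,u')>0$, whose restrictions to the ball of radius $r$ around $x$ are equal. Then
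$$p^{A,u}_{(x,a)}\le\exp(e^{-cr})\,p^{A,u'}_{(x,a)}.$$
\end{zal}

We check in section 5.1 that the second assumption implies the first, and that HS satisfies it.

\begin{tw}\label{main}
Let a simple model satisfy Assumption \ref{D}. For every $\eps\in(0,1/2)$ there is a binary code on $\Z^m$ with rate at least $H-\eps$ and radius $O(\log(1/\eps))$.
\end{tw}

\begin{tw}\label{cube}
Let a simple model satisfy Assumption \ref{S}, let $A=[n]^m$ and $\eps\in(0,1/2)$.
\begin{enumerate}
\item There is a binary code on $A$ of radius $O(\log(1/\eps))$ which stores more than $\lg N(A)-1-\eps n^m$ bits.
\item There is an injection of $V(A)$ into arrays of fewer than $\lg N(A)+1+\eps n^m$ bits, attached to the nodes of $A$. Both this map and its inverse have radius $O(\log(1/\eps))$.
\end{enumerate}
For $m=2$ all these maps are computable in time polynomial in $n$ and $1/\eps$.
\end{tw}

Taking $\eps=n^{-m-1}$ gives radius $O(\log n)$ and a total loss below $1+1/n$ bits.

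\begin{tw}\label{low}
Let $r\ge1$.
\begin{enumerate}
\item For HS, every code of radius $r$ on $\Z^2$ has rate at most $H-e^{-Cr}$. On $A=[n]^2$ with $n\ge Cr$, every code of radius $r$ stores at most $\lg N(A)-e^{-Cr}n^2$ bits.
\item There is a simple model on $\Z^2$ satisfying $(*)$ for which every code of radius $r$ has rate at most $H-cr^{-C}$.
\end{enumerate}
\end{tw}

\section{A numeral system with one state per block}

\subsection{Block algorithms}

In this section the blocks are indexed by $\Z^m$ or by a box in $\Z^m$. Their sides may vary between $P$ and $2P$. Put
$$D=2^m-1,\qquad \rho=4D+2,\qquad K=2^{m+3}>2\rho,\qquad R=K^m.$$
Let $I_i$ consist of the block $i$ and all its descendants. Colors increase from parent to child, so the descendants and the ancestors of a block lie within distance $D$ of it.

The classes of indices modulo $K$ are called \emph{rounds}. Each round has a single color. We number the rounds $1,\dots,R$ so that the colors do not decrease. A \emph{prefix} at time $t\in\{0,\dots,R\}$ is an assignment of patterns to all blocks of the first $t$ rounds. Treating blocks color by color is a standard device; compare \cite{op,bk}.

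\begin{df}
A \emph{block algorithm} gives, for every block $j$:
\begin{itemize}
\item a probability distribution $q_j(\cdot\mid v)$ on $\Al^{B_j}$ for every pattern $v$ on $\pa(j)$;
\item a \emph{default} pattern $d_j(v)\in\Al^{B_j}$ for every such $v$;
\item a set $W_j(u)\subset\Al^{B_j}$ of \emph{allowed} patterns for every prefix $u$ ending just before the round of $j$. It depends only on the blocks of $u$ within distance $\rho$ of $j$.
\end{itemize}
\end{df}

A prefix is \emph{reachable} if all its patterns were allowed when they were chosen. The \emph{outputs} are the reachable prefixes at time $R$. The \emph{completion} $\hat u$ of $u$ is obtained by filling the remaining blocks, in the order of colors, with their defaults. Let $z^0$ be the completion of the empty prefix. For a full assignment $z$ we abbreviate $q_j(z)=q_j(z_j\mid z_{\pa(j)})$.

Given $u$, a block $i$ of the next round and a pattern $w$ on it, let $z^w$ be the completion of $u\cup w$. It differs from $\hat u$ only on $I_i$.

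\begin{df}
A block algorithm is \emph{$\gamma$-flat} if, for every reachable prefix $u$:
\begin{enumerate}
\item[(F1)] $0<q_j(\hat u)\le\gamma$ for all blocks $j$;
\item[(F2)] $q_i(W_i(u)\mid u_{\pa(i)})\ge1-\gamma$ for all blocks $i$ of the next round;
\item[(F3)] for these $i$ and all $w\in W_i(u)$,
$$e^{-\gamma}\le\prod_{j\in I_i}\frac{q_j(z^w)}{q_j(\hat u)}\le e^{\gamma}.$$
\end{enumerate}
\end{df}

Condition (F3) says that an unlikely pattern in one block is compensated in a few nearby blocks. So no surplus of information has to be carried far.

\subsection{The coding step}

An ANS step exchanges one integer for a symbol and a smaller integer. Our step exchanges a few neighboring integers for a pattern and new integers. The product of their ranges plays the role of the approximate eigenvector of \cite{ach}.

\begin{lem}\label{step}
Let a block algorithm be $\gamma$-flat with $\gamma\le1/(22R)$. Put $\eta=11R\gamma$ and
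$$M^-_j(z)=\lfloor e^{-\eta}/q_j(z)\rfloor,\qquad M^+_j(z)=\lceil e^{\eta}/q_j(z)\rceil.$$
There are injections
$$\prod_j[M^-_j(z^0)]\ \longrightarrow\ \{\text{outputs}\}\ \longrightarrow\ \prod_j[M^+_j(z^0)].$$
These maps, and their inverses on their images, have radius at most $KR$ in blocks. They are periodic if the algorithm is.
\end{lem}
\begin{proof}
Write $M_j$ for $M_j^-$ or for $M^+_j$. A \emph{state} at time $t$ is a reachable prefix $u$ together with a digit $y_j\in[M_j(\hat u)]$ for every block $j$ of the later rounds. The states at time $0$ form $\prod_j[M_j(z^0)]$. The states at time $R$ are the outputs.

Fix a reachable $u$ and a block $i$ of the next round. We compare the sets
$$\mathcal S=\prod_{j\in I_i}[M_j(\hat u)],\qquad
\mathcal T=\bigsqcup_{w\in W_i(u)}\ \prod_{j\in I_i\setminus\{i\}}[M_j(z^w)].$$
No other block of the round of $i$ belongs to $I_i$ or is an ancestor of a block of $I_i$. So let $u'$ be any reachable prefix at the next time which extends $u\cup w$; one exists by (F2). Then $\widehat{u'}$ agrees with $z^w$ on $I_i$ and on the parents of its blocks. In particular $0<q_j(z^w)\le\gamma$ for $j\in I_i$.

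By (F2) and (F3), the sum
$$\sum_{w\in W_i(u)}\ \prod_{j\in I_i\setminus\{i\}}\frac1{q_j(z^w)}
=\sum_{w\in W_i(u)}\frac{q_i(w\mid u_{\pa(i)})}{\prod_{j\in I_i}q_j(z^w)}$$
equals $\prod_{j\in I_i}1/q_j(\hat u)$ up to a factor $e^{\pm3\gamma}$. Each rounding changes a logarithm by at most $4\gamma$, and $\#I_i\le R$. The product defining $\mathcal S$ has one more factor than those in $\mathcal T$. Therefore
$$\ln(\#\mathcal T/\#\mathcal S)\quad\text{is within }(8R+3)\gamma\le\eta\text{ of }\quad
\begin{cases}\ \ \eta&\text{for }M^-,\\-\eta&\text{for }M^+.\end{cases}$$
So $\#\mathcal S\le\#\mathcal T$ for $M^-$, and $\#\mathcal T\le\#\mathcal S$ for $M^+$. Order both sets by a fixed rule. Send each element of the smaller set to the element of the same rank in the larger one.

Do this simultaneously for all $i$ in the round. The sets $I_i$ are disjoint, and digits outside them keep their ranges. We obtain an injection between the states at two consecutive times. It goes forward for $M^-$ and backward for $M^+$.

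The sets $\mathcal S$ and $\mathcal T$ are determined by the blocks of $u$ within distance $\rho$ of $i$, and $u$ is part of both states. So the injection and its inverse have radius at most $2\rho<K$. Composing the $R$ rounds finishes the proof.
\end{proof}

A local inverse defined on the image extends to all arrays: let it output $0$ on any window which does not occur in the image.

\subsection{Binary messages}

The next lemma is a version of the local change of base of Dodis, P\u atra\c scu and Thorup \cite{dpt}.

\begin{lem}\label{bin}
Let $G\ge1$ and $M_1,\dots,M_T\ge4G^2$ be integers. There are integers $k_j$ with $\sum k_j>\sum\lg M_j-1-3T/G$ and an injection $\prod[2^{k_j}]\to\prod[M_j]$. There are also integers $k_j$ with $\sum k_j<\sum\lg M_j+1+3T/G$ and an injection in the opposite direction. These maps and their inverses have radius $1$ in the index $j$.
\end{lem}
\begin{proof}
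Put $a_1=1$ and $b_j=\lfloor M_j/a_j\rfloor$. For $j<T$ let $k_j$ be least with $2^{k_j}\ge Gb_j$, and put $a_{j+1}=\lceil2^{k_j}/b_j\rceil\in[G,2G]$. Let $k_T=\lfloor\lg b_T\rfloor$.

Write the $j$-th input as $s_{j+1}b_j+r_j$ with $r_j\in[b_j]$, and put $s_1=0$. Then $s_j<a_j$ for $j\le T$, and $s_{T+1}=0$. The $j$-th output is $s_jb_j+r_j<M_j$. The bound follows by multiplying the inequalities
$$M_j\le a_jb_j(1+1/G),\qquad b_ja_{j+1}\le2^{k_j}(1+1/G)\quad(j<T),\qquad b_T<2^{k_T+1}.$$

For the opposite direction exchange all floors and ceilings, and run the same rule backward. Now $M_j\le a_jb_j\le M_j(1+1/G)$. For $j<T$ we have $b_ja_{j+1}\le2^{k_j}\le b_ja_{j+1}(1+1/G)$, and finally $b_T\le2^{k_T}<2b_T$.
\end{proof}

We will apply the lemma along a path which visits every block of a box once, moving between adjacent blocks.

\section{Approaching the capacity on the whole lattice}

\subsection{Method}

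The following lemma needs no decay assumption. It uses the single number $\Delta(P)$.

\begin{lem}\label{flat}
For a simple model there are $c,C>0$ with the following property. Suppose that $P\ge L$, that $\sigma_P\le\gamma\le c$, and that $\Delta(P)\le c\gamma^{2R+6}$ for some measure of maximal entropy. Then there is a $\gamma$-flat block algorithm, of period $K$ in blocks, whose outputs lie in $V(\Z^m)$. All its probabilities $q_j(w\mid v)$ are at most $\sigma_P$, and
\begin{equation}\label{rate}
\sum_{j\in[K]^m}\ln\frac1{q_j(z^0)}\ge(h-C\gamma)(KP)^m.
\end{equation}
\end{lem}
\begin{proof}
Write $\Delta=\Delta(P)$.

\emph{1. Probabilities.} Let $q_j(w\mid v)=\mu(Z_j=w\mid Z_{\pa(j)}=v)$. If $v$ has probability zero, let $q_j(\cdot\mid v)$ be uniform on $\Al^{B_j}$. By (LOC) and Observation \ref{flex}, always $q_j(w\mid v)\le\sigma_P$. Let $\nu$ be the law obtained by drawing the blocks from $q_j$, color by color, independently given the previous colors. It need not be supported on valuations.

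Let $F_i$ consist of the blocks within distance $D+1$ of $i$ and all their ancestors. It lies within distance $2D+1$ of $i$, so it contains at most one block of each round. It contains the parents of all its blocks, so the marginal of $\nu$ on it is $\nu_{F_i}(z)=\prod_{j\in F_i}q_j(z)$. The chain rule gives $\Ent(Z_{F_i})\ge\sum_{j\in F_i}\Ent(Z_j\mid Z_{<j})$. By (\ref{cmi}), the relative entropy of $\mu_{F_i}$ with respect to $\nu_{F_i}$ is
$$\sum_{j\in F_i}\Ent(Z_j\mid Z_{\pa(j)})-\Ent(Z_{F_i})\le R\Delta.$$
Pinsker's inequality yields
\begin{equation}\label{tv}
\|\mu_{F_i}-\nu_{F_i}\|_1\le\sqrt{2R\Delta}.
\end{equation}
Call $z$ \emph{regular at $i$} if $\nu_{F_i}(z)>0$ and $e^{-\gamma/2}\le\mu_{F_i}(z)/\nu_{F_i}(z)\le e^{\gamma/2}$. For every other $z$ we have $|\mu_{F_i}(z)-\nu_{F_i}(z)|\ge\frac\gamma4\nu_{F_i}(z)$. Hence
\begin{equation}\label{irr}
\nu(\text{not regular at }i)=O(\sqrt\Delta/\gamma).
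\end{equation}

\emph{2. Defaults.} For $j\in[K]^m$ and all $v$, draw $d_j(v)$ from $q_j(\cdot\mid v)$, all independently. Extend $d$ with period $K$. For an assignment $z$, let $z^{(t)}$ be the completion of its prefix at time $t$. Define the bad event
$$\mathcal B_i=\{z:\ z^{(t)}\text{ is not regular at }i\text{ for some }0\le t\le R\}.$$
For fixed $d$ it depends only on $z_{F_i}$.

Let $z$ have law $\nu$ and be independent of $d$. The blocks of $F_i$ have independent defaults, so every $z^{(t)}$ has law $\nu_{F_i}$ on $F_i$. By (\ref{irr}),
\begin{equation}\label{bad}
\mathbb E_d\sum_{i\in[K]^m}\nu(\mathcal B_i)=O(\sqrt\Delta/\gamma).
\end{equation}

Let $Y\ge0$ be the left side of (\ref{rate}), regarded as a function of $d$. The mean of its $j$-th term is the entropy of $q_j(\cdot\mid v)$, averaged over $v$ with law $\nu$. This entropy lies between $0$ and $P^m\ln\#\Al$. So (\ref{tv}) and $\Delta\ge0$ give
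$$\mathbb EY\ge h(KP)^m-O(\sqrt\Delta\,P^m).$$
Each term of $Y$ exceeds $P^m\ln\#\Al+s$ with probability at most $e^{-s}$. Thus $\mathbb EY^2=O(P^{2m})$.

The event $E=\{Y\ge\mathbb EY-\gamma P^m\}$ has probability at least $\gamma^2/C$. Indeed, either $E$ is certain, or
$$\gamma P^m\le\mathbb E[Y1_E]\le\big(\mathbb EY^2\cdot\Pr E\big)^{1/2}.$$
By (\ref{bad}) and periodicity, we can therefore fix $d\in E$ such that
\begin{equation}\label{start}
\nu(\mathcal B_i)=O(\sqrt\Delta/\gamma^3)\qquad\text{for all }i\in\Z^m.
\end{equation}
For this $d$, inequality (\ref{rate}) holds.

\emph{3. Allowed patterns.} We forbid the choices which make a bad event much more likely, an idea familiar from Beck's algorithm \cite{beck}. For a prefix $u$, let $\varphi_i(u)$ be the probability of $\mathcal B_i$ when the blocks of $F_i$ not yet valuated are drawn from $q$. If $j\in F_i$ belongs to the next round, define $\varphi_i(u\cup w)$ in the same way. Then
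$$\varphi_i(u)=\sum_wq_j(w\mid u_{\pa(j)})\,\varphi_i(u\cup w).$$
Let $W_j(u)$ consist of the patterns $w$ of positive probability for which
$$\varphi_i(u\cup w)\le(R/\gamma)\,\varphi_i(u)\qquad\text{for all }i\text{ with }j\in F_i.$$
This set depends only on blocks within distance $4D+2=\rho$ of $j$. There are at most $R$ such $i$, so Markov's inequality gives (F2).

Along allowed choices, $\varphi_i$ grows by a factor of at most $R/\gamma$ in each round. By (\ref{start}) its final value is $O(\sqrt\Delta\,\gamma^{-R-3})$, which is below $1$ if $c$ is small. But the final value is the indicator of $\mathcal B_i$. So no output lies in any $\mathcal B_i$. Every reachable prefix extends to an output, and therefore
\begin{center}
\emph{the completion of every reachable prefix is regular at every block.}
\end{center}

\emph{4. Flatness.} Regularity gives $q_j(\hat u)>0$, so (F1) holds. An output has positive $\mu$-probability on every $F_i$. Since $P\ge L$, it violates no constraint.

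Let $u$ be reachable and $w\in W_i(u)$. On $F_i$, the assignment $z^w$ coincides with the completion of a reachable prefix at the next time. So $\hat u$ and $z^w$ are both regular at $i$. They differ only on $I_i$, and $F_i$ contains all blocks adjacent to $I_i$. By (LOC) we get $\mu_{F_i}(\hat u)=\mu_{F_i}(z^w)$. Hence
$$\prod_{j\in I_i}\frac{q_j(z^w)}{q_j(\hat u)}=\frac{\nu_{F_i}(z^w)}{\nu_{F_i}(\hat u)}\in[e^{-\gamma},e^\gamma],$$
which is (F3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\gamma$ be a small constant multiple of $\eps$, and let $G=\lceil12/\eps\rceil$. Take $P=\lceil C\ln(1/\eps)\rceil$ with $C$ so large that Lemma \ref{flat} applies and $1/\sigma_P\ge16G^2$. Apply Lemma \ref{step}, attaching the digit of each block to one of its nodes. We get a code of radius $O(P)$, whose rate is at least $H-\eps/2$ by (\ref{rate}). All $M_j^-(z^0)$ are at least $4G^2$.

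Now tile the lattice periodically with cubes of $T\ge4/\eps$ blocks, whose side in blocks is divisible by $K$. Apply Lemma \ref{bin} in each cube. The code becomes binary and keeps radius $O(P)$. It loses at most $1/T+3/G\le\eps/2$ further bits per node.
\end{proof}

\subsection{An example with two phases}

Take the alphabet $\{-S,\dots,S\}$ on $\Z^2$, and forbid a positive and a negative symbol in nearest neighbors. This is the Widom--Rowlinson model, a relative of the example of Burton and Steif \cite{bs}. It is simple, since $0$ occurs in no constraint.

\begin{sps}
For large $S$ this model satisfies Assumption \ref{D} and violates $(*)$.
\end{sps}
\begin{proof}
Valuate a square uniformly, with $+1$ all around it. A given set $\omega$ of nonzero nodes has weight $S^{\#\omega}2^{\kappa}$, where $\kappa$ counts its components not touching the outside. Adding a node lowers $\kappa$ by at most $3$. So any $\ell$ given nodes are all zero with probability at most $\theta^\ell$, where $\theta=8/S$.

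A connected set of negative nodes is surrounded by a circuit of zeros, with diagonal steps allowed. Hence a negative circuit surrounds a given block with probability at most $\sum_{\ell\ge P}\ell(8\theta)^\ell$. Likewise, for large $S$, a given node is positive with probability at least $2/3$.

Let $\mu$ be a limit point of the averages of translates of these measures. It inherits the three bounds. It has maximal entropy by the usual proof of the variational principle, since a square of side $n$ has $2^{Hn^2+o(n^2)}$ such valuations. Reversing the signs gives a different measure satisfying (LOC), so $(*)$ fails.

To bound $\Delta$ we use the swapping argument of van den Berg \cite{vdb}. Let $Z,Z'$ have law $\mu$, agree on $\pa(j)$, and be independent given this common pattern. Consider the ring of eight blocks around $B_j$. Either it contains a circuit around $B_j$ which is nonzero in both copies, or it is crossed by a path, with diagonal steps allowed, each node of which is zero in some copy. In the second case, at least half of the first $P$ nodes of the path are zero in the same copy. This has probability $O(P\,16^P\theta^{P/2})$. A nonzero circuit has constant sign. So, except with probability $\tau=O(e^{-cP})$, the ring contains a circuit around $B_j$ which is positive in both copies.

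Exchange $Z$ and $Z'$ strictly inside the outermost such circuit, and do nothing if there is none. This is an involution. It preserves the constraints and the patterns on $\pa(j)$, so by (LOC) it preserves the joint law. It also leaves $Z_{<j}$ unchanged. Let $Z''$ be the new second copy. Then
$$\Ent(Z''_j\mid Z_{<j})=\Ent(Z'_j\mid Z_{<j})=\Ent(Z_j\mid Z_{\pa(j)}),$$
and $Z''_j=Z_j$ except with probability $\tau$. By Fano's inequality every term of (\ref{cmi}) is $O(\tau P^2+\tau\ln(1/\tau))$.
\end{proof}

\section{Losing one bit on a finite cube}

\subsection{Consequences of strong spatial mixing}

First we check that HS satisfies Assumption \ref{S}. Weitz \cite{wei} proved exponential strong spatial mixing for independent sets in graphs of maximal degree $4$, at every activity below $27/16$. At activity $1$ this gives $|p^{A,u}_{(x,a)}-p^{A,u'}_{(x,a)}|\le Ce^{-cr}$. If $a=1$ and a neighbor of $x$ is fixed to $1$, both probabilities vanish. Otherwise both are at least $1/32$, because putting $a$ in $x$ and $0$ in its free neighbors is an at most $32$-to-one map of valuations. This turns the additive bound into the required one.

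Now let any model satisfy Assumption \ref{S}. Let $w$ be a pattern on a set $B$ disjoint from the shapes of $u$ and $u'$, and let $u,u'$ coincide within distance $r\ge r_0$ of $B$. Valuating $B$ node by node gives
\begin{equation}\label{mix}
p^{A,u}_w\le\exp(\#B\,e^{-cr})\,p^{A,u'}_w.
\end{equation}

Let $P\ge L+r_0$, and let $\Lambda_j$ be the box formed by $B_j$ and the adjacent blocks. Its \emph{rim} consists of its nodes within distance $L$ of another block. The rim is at distance more than $P-L$ from $B_j$. Once the rim is fixed, the rest of $\Lambda_j$ is filled uniformly and independently of the outside. This holds for a uniform valuation of a cube divided into blocks, and by (LOC) it holds for a measure of maximal entropy.

In both cases, condition on a pattern $v$ on $\pa(j)$ and on any values outside $\Lambda_j$. By averaging over the rim and using (\ref{mix}), we see that
\begin{equation}\label{loc}
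\text{the probability of $w$ on $B_j$ is }\ p^{\Lambda_j,v}_w\ \text{ up to a factor }\exp(\pm\#B_j\,e^{-c(P-L)}).
\end{equation}
In particular each term of (\ref{cmi}) is at most $2P^me^{-c(P-L)}$. So Assumption \ref{D} holds.

\subsection{The code}

As in \cite{gk,mp}, we read the number of valuations off the conditional probabilities of a single one.

\begin{proof}[Proof of Theorem \ref{cube}]
Take $P=\lceil C\ln(1/\eps)\rceil$ with $C$ large. If $n<P$, just enumerate $V(A)$. Otherwise divide $A$ into a grid of blocks with sides between $P$ and $2P$. Let $T$ be their number.

Put $q_j(w\mid v)=p^{\Lambda_j,v}_w$ whenever this is defined, and choose $q_j$ arbitrarily otherwise. Allow all patterns of positive probability, so that (F2) holds. The default is the lexicographically first of them.

Order the blocks consistently with the rounds. Let $p_j(z)$ be the probability of $z_j$ given all earlier blocks of $z$, for a uniform element of $V(A)$. By (\ref{loc}), a pattern is allowed exactly when this probability is positive. So the outputs are exactly the elements of $V(A)$. The assignments $\hat u$ and $z^w$ appearing in (F1) and (F3) also lie in $V(A)$. Observation \ref{flex} gives $0<q_j(\hat u)\le\sigma_P$. For every $z\in V(A)$ we have
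\begin{equation}\label{prod}
\prod_jp_j(z)=\frac1{N(A)},\qquad|\ln p_j(z)-\ln q_j(z)|=O(P^me^{-cP}).
\end{equation}

To prove (F3), compare the first identity for $\hat u$ and for $z^w$. These valuations differ only on blocks within distance $D$ of $i$. If $j$ is at distance $s\ge D+2$ from $i$, then (\ref{mix}) gives
$$|\ln p_j(z^w)-\ln p_j(\hat u)|\le(2P)^me^{-c(s-D-1)P}.$$
The sum of these bounds over all such $j$ is $O(P^me^{-cP})$, uniformly in $n$. In the remaining $O(1)$ factors replace $p_j$ by $q_j$. The factors with $j\notin I_i$ then cancel. So the algorithm is $\gamma$-flat with
$$\gamma=\sigma_P+CP^me^{-cP}.$$

By (\ref{prod}), both sums $\sum_j\lg M_j^\pm(z^0)$ equal $\lg N(A)+O(\gamma T)$. Apply Lemma \ref{step}, and then Lemma \ref{bin} with $G=\lceil6/\eps\rceil$. If the constant in $P$ is large enough, both lemmas apply and the error $O(\gamma T)+3T/G$ is at most $\eps n^m$. This proves both parts.

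It remains to bound the time for $m=2$. Valuations of a box of side $O(P)$ extending a given pattern can be counted, ranked and unranked by the transfer matrix method in time $e^{O(P)}$. This computes any $q_j(w\mid v)$, and finds any default node by node.

In the coding step, the numbers $M_j(z^w)$ with $j\ne i$ depend on an allowed $w$ only through its outer layer of width $L$. Whether $w\in V(B_i)$ is allowed also depends only on this layer. There are $e^{O(P)}$ possible layers. Order $\mathcal T$ first by the layer, then by the rest of $w$, and then by the digits. Ranking and unranking in $\mathcal T$ now take time $e^{O(P)}=\eps^{-O(1)}$. There is one step per block, and all integers have $O(P^2)$ bits.
\end{proof}

\section{Why the radius cannot be smaller}

Encode a uniformly random message with radius $r$. The values of two nodes at distance $2r+1$ are then independent. We show that removing a correlation of the optimal description costs entropy. Distances between laws are in total variation.

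\begin{lem}\label{cov}
Let $x,y\in[\ell]^m$ and $\Sigma\subset\Al$. Let $\pi$ be a law on $\Al^2$ under which the two indicators of $\Sigma$ have covariance of absolute value $\kappa$. Suppose that, for every admissible surrounding of $[\ell]^m$, the values at $x,y$ of a uniform filling have law within $\kappa/8$ of $\pi$.

Let $A=[n]^m$, and let $X$ be a random element of $V(A)$ whose values on every translate of the pair $x,y$ are independent. Then
$$\ln N(A)-\Ent(X)\ge\frac{2\kappa^2}{25}\left\lfloor\frac n{\ell+2L}\right\rfloor^m.$$
\end{lem}
\begin{proof}
Place disjoint cubes of side $\ell+2L$ in $A$, and let $Q$ run over their central cubes of side $\ell$. Let $X_{\rm out}$ be the restriction of $X$ to the nodes outside all $Q$. Obtain $X^*$ by refilling the cubes $Q$ uniformly and independently, given $X_{\rm out}$. Since $\Ent(X^*)\le\ln N(A)$, subadditivity gives
$$\ln N(A)-\Ent(X)\ge\sum_Q\big(\Ent(X^*_Q\mid X_{\rm out})-\Ent(X_Q\mid X_{\rm out})\big).$$
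Each term is an average relative entropy with respect to a uniform law. By Pinsker's inequality and convexity, it is at least twice the squared distance between the laws of $X_Q$ and $X^*_Q$.

A change of law by $\tau$ changes a covariance of indicators by at most $3\tau$. So the chosen pair in $X_Q$ has law at distance at least $\kappa/3$ from $\pi$. The pair in $X_Q^*$ has law within $\kappa/8$ of $\pi$. Finally, $\kappa/3-\kappa/8\ge\kappa/5$.
\end{proof}

For a code on $A$, the entropy of the encoded uniform message equals the amount stored. For a code on $\Z^m$, the restriction to $[n]^m$ determines the message away from the boundary. Letting $n\to\infty$, we see that if $x,y$ are at distance $2r+1$, then every code of radius $r$ has
\begin{equation}\label{gap}
\text{rate}\ \le\ H-\frac{2\kappa^2}{25(\ell+2L)^m}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{low}]
Put $s=2r+1$. We place two nodes at horizontal distance $s$ in the middle of $[\ell]^2$, and take for $\pi$ their law in the infinite-volume limit.

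\emph{1. Hard Square.} We claim that $\kappa\ge16^{-s}/64$. Work with a uniform valuation of a large square centered at the origin. Write $z\succeq z'$ if $z\ge z'$ on even nodes and $z\le z'$ on odd nodes. To \emph{update} a node, toss a fair coin. On heads put $1$ there if this is allowed, and in all other cases put $0$. An update preserves the uniform law. Applied with the same coin to two valuations, it also preserves $\succeq$.

Start from the valuation whose only $1$ is at the origin, and from the zero valuation. Update random nodes other than the origin with common coins. Passing to a limit gives a coupling $X\succeq X'$ of the uniform laws conditioned on $1$ and on $0$ at the origin.

Now, for $i=1,\dots,s$, update the three neighbors of $(i,0)$ other than $(i-1,0)$, and then update $(i,0)$. This preserves both laws and the order. With probability $16^{-s}$ every stage gives three tails followed by heads. In this case the disagreement moves from the origin to $(s,0)$.

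Because the coupling is ordered, the two conditional probabilities of $1$ at $(s,0)$ differ by at least $16^{-s}$. The origin carries $1$ with probability between $1/32$ and $1/2$. So the covariance has absolute value at least $16^{-s}/64$, and this passes to the limit.

By strong spatial mixing, Lemma \ref{cov} applies with $\ell=Cs$. The lemma and (\ref{gap}) give both statements about HS.

\emph{2. A critical model.} Let each node carry one of four spins, and a label from $[3]$ on each of its four half-edges. If two neighbors have different spins, the two labels on their common edge must be equal. Any valuation extends to one more node by copying labels, so the model is simple with $n_0=0$ and $n_1=2$.

After summing over the labels, an edge with equal spins has three times the weight of an edge with different spins. The spins therefore follow the four-state Potts model at its critical point. This corresponds to the random-cluster model $\phi$ with $q=4$ and $p=2/3$.

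We use two standard consequences of the crossing estimates of Duminil-Copin, Sidoravicius and Tassion \cite{dst}. First, $\phi(0\leftrightarrow(s,0))\ge cs^{-C}$. Second, in a wired square of side $\ell$, the central square of side $2s$ is connected to the boundary with probability at most $C(s/\ell)^c$. The latter probability bounds the distance between the laws of the spins in the central square under any two boundary conditions \cite[proof of Corollary 1.5]{spi}.

Given the spins, the labels on different edges are independent, so $(*)$ holds. The indicators of a fixed spin at our two nodes have covariance $\frac3{16}\phi(0\leftrightarrow(s,0))\ge cs^{-C}$. So Lemma \ref{cov} applies with $\ell$ polynomial in $s$, and (\ref{gap}) finishes the proof.
\end{proof}

\section{Conclusions}

\begin{itemize}
\item For simple models with exponentially short memory, a statistical algorithm can be made into a fixed-rate code, local in both directions, whose loss is exponentially small in the radius.
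\item Assumption $(*)$ is neither necessary nor sufficient for such codes to exist. We do not claim that short memory is necessary.
\item For simple models with strong spatial mixing, a cube of side $n$ can be used to within $1+o(1)$ bits of $\lg N([n]^m)$ with radius $O(\log n)$.
\item For Hard Square, the least radius of a code losing $\eps$ bits/node is $\Theta(\log(1/\eps))$.
\item The constants in the construction are large, and we have not tried to make it practical.
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{ach} R. Adler, D. Coppersmith, M. Hassner, \emph{Algorithms for sliding block codes}, IEEE Trans. Inform. Theory 29 (1983).
\bibitem{beck} J. Beck, \emph{An algorithmic approach to the Lov\'asz local lemma I}, Random Structures Algorithms 2 (1991).
\bibitem{vdb} J. van den Berg, \emph{A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet}, Comm. Math. Phys. 152 (1993).
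\bibitem{bps} M. Boyle, R. Pavlov, M. Schraudner, \emph{Multidimensional sofic shifts without separation and their factors}, Trans. Amer. Math. Soc. 362 (2010).
\bibitem{bk} F. Brand\~ao, M. Kastoryano, \emph{Finite correlation length implies efficient preparation of quantum thermal states}, Comm. Math. Phys. 365 (2019).
\bibitem{bs} R. Burton, J. Steif, \emph{Non-uniqueness of measures of maximal entropy for subshifts of finite type}, Ergodic Theory Dynam. Systems 14 (1994).
\bibitem{con} J.-P. Conze, \emph{Entropie d'un groupe ab\'elien de transformations}, Z. Wahrsch. Verw. Gebiete 25 (1972).
\bibitem{des} A. Desai, \emph{A class of $\Z^d$ shifts of finite type which factors onto lower entropy full shifts}, Proc. Amer. Math. Soc. 137 (2009).
\bibitem{dpt} Y. Dodis, M. P\u atra\c scu, M. Thorup, \emph{Changing base without losing space}, STOC 2010.
\bibitem{duda} J. Duda, \emph{Optimal encoding on discrete lattice with translational invariant constrains using statistical algorithms}, arXiv:0710.3861.
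\bibitem{dst} H. Duminil-Copin, V. Sidoravicius, V. Tassion, \emph{Continuity of the phase transition for planar random-cluster and Potts models with $1\le q\le4$}, Comm. Math. Phys. 349 (2017).
\bibitem{gk} D. Gamarnik, D. Katz, \emph{Sequential cavity method for computing free energy and surface pressure}, arXiv:0807.1551.
\bibitem{mp} B. Marcus, R. Pavlov, \emph{An integral representation for topological pressure in terms of conditional probabilities}, arXiv:1309.1873.
\bibitem{ms} T. Meyerovitch, Y. Spinka, \emph{Entropy-efficient finitary codings}, J. Mod. Dyn. 20 (2024).
\bibitem{op} E. Olivieri, P. Picco, \emph{Cluster expansion for $d$-dimensional lattice systems and finite-volume factorization properties}, J. Stat. Phys. 59 (1990).
\bibitem{pat} M. P\u atra\c scu, \emph{Succincter}, FOCS 2008.
\bibitem{pav} R. Pavlov, \emph{Approximating the hard square entropy constant with probabilistic methods}, Ann. Probab. 40 (2012).
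\bibitem{spi} Y. Spinka, \emph{Finitary codings for spatial mixing Markov random fields}, Ann. Probab. 48 (2020), arXiv:1803.10578.
\bibitem{ter} I. Tal, T. Etzion, R. Roth, \emph{On row-by-row coding for 2-D constraints}, arXiv:0808.0596.
\bibitem{tr} I. Tal, R. Roth, \emph{Bounds on the rate of 2-D bit-stuffing encoders}, arXiv:0906.2372.
\bibitem{vwy} E. Viola, O. Weinstein, H. Yu, \emph{How to store a random walk}, SODA 2020.
\bibitem{wei} D. Weitz, \emph{Counting independent sets up to the tree threshold}, STOC 2006.
\end{thebibliography}

\end{document}
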